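\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sign}{sign}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{On-line learning with binary couplings and binary queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An Ising perceptron with an odd number $N$ of inputs is to be learned from
binary queries by a student which stores only its $N$ binary couplings.
Kinzel and Urbanczik concluded that this is impossible. We construct gauge
covariant rules which succeed. Without noise, overlap $1-\epsilon$ is
reached after $O(N\ln(2/\epsilon))$ queries on average. If the answers are
inverted independently with probability $p$, the simplest rule has a
continuous transition at $p=(2-\sqrt2)/4$. However, for every known
$p<1/2$ a refined rule attains a finite overlap in $O(N\ln N)$ queries.
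\end{abstract}

A network which learns on-line discards each example after use, so all its
knowledge of the teacher has to reside in its couplings. For binary
couplings this is a severe demand. A typical example says very little
about any one weight, and a binary weight cannot add up small pieces of
evidence.

Kinzel and Urbanczik \cite{KU} made this quantitative for the Ising
perceptron. Averaging over all teachers which have a given positive overlap
with the student, they found that no update based on a binary input raises
the overlap. They inferred that such inputs do not permit on-line learning,
even when the student may choose them. They noted that inputs with only one
nonzero entry are an exception, but doubted that this could be of use with
a noisy teacher. Their remedy was to give each weight of the order of
$\sqrt N$ levels.

Later on-line algorithms for discrete perceptrons likewise keep a
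continuous or many-valued hidden variable at each synapse
\cite{RK,BBBZ,Bal}. Queries near the decision boundary are a standard tool
when the couplings are continuous \cite{KR} or the memory is unrestricted
\cite{AAB}. In the related problem of guessing a bit string, the memory can
be reduced to the current guess by using part of it as a work space
\cite{DW,DL}. That device gives up the gauge symmetry on which \cite{KU}
is based.

In this Letter we show that binary queries suffice, with no hidden
variables and no clock, and with the gauge symmetry intact. It is enough to
divide the sites into two halves and to let the teacher compare them. We
first treat a noiseless teacher, who is learned exactly. In a second step
we solve the dynamics for output noise and find a critical noise rate.
Finally we show that this is a property of the particular rule: no noise
rate below $1/2$ prevents learning.

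Let $N$ be odd and let the teacher $B\in\{-1,1\}^N$ classify
$\xi\in\{-1,1\}^N$ as $\sign(B^T\xi)$. The answer $\sigma$ given to the
student is inverted with probability $p<1/2$, independently at each step,
and we put $\delta=1-2p$. For a student $J\in\{-1,1\}^N$ let $E_i=B_iJ_i$,
and call site $i$ right or wrong according to the sign of $E_i$. The
overlap is $R=S/N$ with $S=\sum_iE_i$.

A \emph{covariant rule} draws at each step a mask $a\in\{-1,1\}^N$ and a
set $F$ of sites, from a joint distribution which depends neither on $J$
nor on time. It asks the query $\xi_i=a_iJ_i$ and reverses the couplings in
$F$ if $\sigma=1$. Since $B^T\xi=a^TE$, the vector $E$ is a Markov chain
with the same transition probabilities for every teacher. So no teacher is
preferred, and the rule cannot read a counter off the couplings.

Below, $\av{Z;\mathcal E}$ is the average of $Z$ times the indicator of the
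event $\mathcal E$, and $\av{\Delta Z}$ is the mean increment of $Z$ in one
step, given the present state. We take $N$ large. The positive constants
$c$ and $C$ do not depend on $N$ and may change from line to line.

Assign fixed signs $s_i=\pm1$ to the sites, with $\sum_is_i=1$. This
defines two halves, and we write
\begin{equation}
X_\pm=\sum_{i:\,s_i=\pm1}E_i,\qquad y=X_+-X_-,\qquad g=|y|,\qquad
W=\min(X_+,X_-).
\end{equation}
The gap $g$ is odd, so one half leads and the other trails. For a set $F$
inside the half with sign $s$, let $J^F$ be $J$ with $F$ reversed, and ask
\begin{equation}
\xi_j=s\,s_j\,J^F_j,\qquad j=1,\ldots,N. \label{query}
\end{equation}
The true answer is $+1$ exactly if the half containing $F$ would lead after
the reversal. Hence, without noise, $W$ never decreases. It grows by $g$
whenever a move of the trailing half is accepted. In the \emph{comparison
rule}, $F$ is a single site $i$, chosen uniformly. Then $\xi_i=-J_i$, and
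the update is just the clipped Hebbian step $J_i'=\sigma\xi_i$ at this
site.

\begin{theorem}\label{exact}
Let $p=0$, and let $|X_\pm|\le K\sqrt N$ initially, with $K$ fixed. The
comparison rule reaches the absorbing state $J=B$ after
$\frac52N\ln N+O(N)$ steps on average.
\end{theorem}

A random initial student meets the condition with probability close to one
if $K$ is large. For the proof, note that a site of the trailing half is
reversed only if it is wrong and $g=1$. This raises $W$ by one and leaves
$g=1$. The process ends at $W=(N-1)/2$, which means $J=B$.

Suppose that $W=w$ and $g=1$, and let the leading and trailing halves have
$N_1$ and $N_2$ sites. Until $W$ changes, the number $l$ of right sites in
the leading half goes up with probability $(N_1-l)/N$ and down with
probability $l/N$, but it cannot fall below $k=(N_1+w+1)/2$. The stationary
weights of this walk are $\binom{N_1}{l}$, so its mean return time to $k$
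is $1/\pi_w$, where $\pi_w=\binom{N_1}{k}/\sum_{l\ge k}\binom{N_1}{l}$.
Each step taken at $k$ raises $W$ with probability $(N_2-w)/2N$. By Wald's
identity the mean time spent at level $w$ is
\begin{equation}
T_w=\frac{2N}{(N_2-w)\,\pi_w}. \label{level}
\end{equation}
The identity $\sum_{l\ge k}(2l-N_1)\binom{N_1}{l}=k\binom{N_1}{k}$ shows
that $k\pi_w$ is the stationary mean of $w+1+2(l-k)$. Successive weights
have ratio at most $(N_1-k)/(k+1)$, so for $w\ge0$ the mean of $l-k$ is at
most $N/(w+2)$. For $w\ge\sqrt N$ we obtain
\begin{equation}
T_w=N\left(\frac1w+\frac2{N/2-w}\right)
\left[1+O\left(\frac N{w^2}+\frac1{N/2-w}\right)\right],
\end{equation}
and these terms sum to $\frac12N\ln N+2N\ln N+O(N)$. Each of the
$O(\sqrt N)$ lower levels has $\pi_w\ge c/\sqrt N$, so together they
contribute $O(N)$. Before $g=1$ is first reached, the walk has to descend
through $O(\sqrt N)$ values of $l$. Each descent takes the mean time
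$(N/l)\sum_{j\ge l}\binom{N_1}{j}/\binom{N_1}{l}=O(\sqrt N)$. This proves
Theorem~\ref{exact}.

There is no conflict with the inequality derived in \cite{KU}, which gives
equal weight to all teachers of overlap $R$. That is the correct
distribution if the rule treats all sites alike. The comparison rule
instead drives the student to states with $g=O(1)$, where a single coupling
can decide the answer. At fixed $R<1$ such states make up only a fraction
$O(N^{-1/2})$ of the uniform average.

Of the time found above, $\frac12N\ln N$ steps are spent near $R=0$. This
plateau can be removed with two ideas from evolutionary search: larger
moves pay far from the optimum \cite{DDY}, and a broad distribution of move
sizes can replace knowledge of the best size \cite{DLMN}. The \emph{block
rule} picks one of the halves with equal probability. With probability
$1/2$ it takes for $F$ a random site of that half. Otherwise it draws
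$j\ge1$ with probability proportional to $j^{-2}$, and includes each site
of the half in $F$ independently with probability $q=\min(4^j/N,1/2)$. The
query is again (\ref{query}).

\begin{theorem}\label{linear}
Let $p=0$ and $1/N\le\epsilon\le1$. From any initial state, the mean time
after which the block rule keeps $R\ge1-\epsilon$ is at most
$CN\ln(2/\epsilon)$, with an absolute constant $C$.
\end{theorem}

We follow the growth of $W$. While $W<4\sqrt N$, two moves with $q=1/2$ can
place the leading half in $[4\sqrt N,5\sqrt N]$ and then the other half
above it. This has probability at least $c/\ln^2N$, so the mean time to
reach $W\ge4\sqrt N$ is $O(\ln^2N)$.

Now let $W\ge mN$ with $m>0$, and let $Z=-2\sum_{i\in F}E_i$ be the
proposed change. The numbers of wrong and right sites in either half obey
$n_-/n_+\le e^{-2m}$. Since
$\binom{n_-}{l+d}\binom{n_+}{l}\le
(n_-/n_+)^d\binom{n_+}{l+d}\binom{n_-}{l}$, every type of move satisfies
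\begin{equation}
\Pr(Z=z)\le e^{-mz}\Pr(Z=-z),\qquad z>0. \label{pair}
\end{equation}
Put $G=e^{mg/2}$, and let $G'$ be its value after the move. A move of the
trailing half changes $g$ only if $Z>g$, and then to $Z-g$. As
(\ref{pair}) gives $\av{e^{mZ};Z>0}\le1$, such a move has
$\av{G'}\le G+1$. A move of the leading half changes $g$ to $g+Z$ if
$Z>-g$. Pairing $z$ with $-z$ for $z<g$, and using the same bound for
$z>g$, we find
\begin{equation}
\av{G'}\le G\left[1-\av{(1-e^{mZ/2})^2;\,-g<Z<0}\right]+1. \label{contract}
\end{equation}

Consider the stage $mN\le W<2mN$, where $m=2^{-j}\le m_0$ and $m_0$ is a
small power of $1/2$. Here $m^2N\ge4$. Call the moves with this $j$
matched. For a matched move, $mZ$ has mean between $-4-mg/2$ and $-2$, and
variance between $1$ and $4$. The inequalities of Cantelli and Chebyshev
give $\Pr(-g<Z\le-1/m)\ge\frac15-\frac1{16}$ when $g\ge24/m$. So by
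(\ref{contract}) a matched move of the leading half satisfies, for all $g$,
\begin{equation}
\av{G'}\le(1-c)\,G+C. \label{matched}
\end{equation}
Let $\tau$ be the duration of the stage. The mean $\av{G_t;\tau>t}$ starts
below $e^{mN/2}$, and in each step it is multiplied by at most $1-c/j^2$
and increased by at most $C$. It is therefore below $Cj^2$ for
$t\ge Cj^2mN$.

Take such a $t$ with $\Pr(\tau>t)\ge1/2$, and suppose that the next
$\lceil C\ln j\rceil$ moves are matched moves of the leading half. They
leave $W$ unchanged. By (\ref{matched}) and Markov's inequality, with
probability at least $1/4$ the stage is then still running and
$g\le C_1/m$, where $C_1$ does not depend on $m_0$. Let these moves be
followed by a matched move of the leading half with $1\le mZ\le2$, and one
of the trailing half with $mZ>C_1+2$. By the Berry--Esseen theorem both
conditions on $Z$ have probability at least $c$ if $m_0$ is small. The
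whole sequence has probability at least $e^{-C\ln^2j}$ and raises $W$ by
at least $1/m$.

Such a gain can occur at most $m^2N+1$ times in the stage. Counting over
disjoint time intervals, we see that $\Pr(\tau>t)<1/2$ at
\begin{equation}
t=Cj^22^{-j}N+e^{C\ln^2j}\,4^{-j}N. \label{stage}
\end{equation}
This holds from every state of the stage, so $\av\tau$ is at most twice
(\ref{stage}). The sum over $j$ is $O(N)$.

For $W\ge m_0N$ we keep $m=m_0$, and let a stage last until the deficit
$(N-1)/2-W$ has fallen from its initial value $d$ to $d/2$ or less. By
(\ref{contract}), single-site moves of the leading half now satisfy
(\ref{matched}). From a bounded gap, a bounded number of them produces
$g=1$ with probability at least $c$. The next move then raises $W$ with
probability at least $cd/N$. At most $d$ such gains are needed, so the same
counting bounds the mean duration of the stage by $CN$. Since
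$S\ge2W+1$, it takes at most $\lceil\log_2(1/\epsilon)\rceil$ stages to
ensure $R\ge1-\epsilon$ for good. This proves Theorem~\ref{linear}.

We turn to a noisy teacher, for whom $W$ is no longer monotonic.

\begin{theorem}\label{transition}
Apply the comparison rule with fixed $0<p<1/2$, and let $N\to\infty$. If
initially $R\to R_0>0$ and $g=o(N)$, the overlap after $\alpha N$ steps
converges in probability to the solution of
\begin{equation}
\frac{dR}{d\alpha}=\frac{R\,(2\delta^2-1-\delta R)}{1+\delta R},\qquad
R(0)=R_0. \label{ode}
\end{equation}
From any initial state, if $t/(N\ln N)\to\infty$, the overlap after $t$
steps converges in probability to
$R^{\rm s}=\max(0,\,2\delta-1/\delta)$.
\end{theorem}

Thus $R^{\rm s}$ vanishes continuously at $p_c=(2-\sqrt2)/4\approx0.146$.
To derive this, let $I$ be the indicator of $|y|=1$ and let
$A=(1-I)\sign y$. The true answer for site $i$ is
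$s_i\sign(y-2s_iE_i)=s_iA-E_iI$. So this site, once chosen, is reversed
with probability $(1+\delta s_iA-\delta E_iI)/2$. Averaging over $i$ gives
\begin{equation}
\begin{split}
\av{\Delta S}&=-(S+\delta Ay)/N+\delta I,\\
\av{\Delta y}&=-(y+\delta AS-\delta I)/N,\\
\Pr(\Delta y=\pm2)&=\tfrac14\left(1+\delta(A-IS)/N\pm\av{\Delta y}\right).
\end{split}\label{step}
\end{equation}
In particular $\av{\Delta g}=-g/N-\delta R+I(1+\delta R)/2+O(1/N)$.

Consider $R$, $z=g/N$ and $\ell=N^{-1}\sum_{t<\alpha N}I_t$ as functions of
$\alpha$. After linear interpolation they are uniformly Lipschitz. The
martingale parts of $R$ and $z$ vanish on bounded intervals by Azuma's
inequality. Every subsequential limit therefore satisfies, for almost all
$\alpha$,
\begin{equation}
\dot R=-R-\delta z+\delta\dot\ell,\qquad
\dot z=-z-\delta R+\tfrac12(1+\delta R)\dot\ell,\qquad z\dot\ell=0.
\end{equation}
Almost everywhere on the set $z=0$ we have $\dot z=0$. There
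$\dot\ell=2\delta R/(1+\delta R)$, which implies $R\ge0$ and the
differential equation in (\ref{ode}). While $R>0$, a positive $z$ can only
decrease, so $z$ cannot leave zero. This proves the first assertion.

For the second, apply these equations to the last $\alpha N$ steps before
$t$, and let $\alpha\to\infty$ after $N\to\infty$. If $2\delta^2\le1$, the
derivative of $R^2+z^2$ is at most $-2(1-\delta)(R^2+z^2)$ where $z>0$, and
at most $-\delta R^3$ where $z=0$. So $R\to0$, uniformly in the initial
condition. If $2\delta^2>1$, Theorem~\ref{noise} below shows that the
limiting paths stay above some $R_p>0$. Then $z$ vanishes after a time of
at most $1/(\delta R_p)$, and the differential equation carries $R$
uniformly to $2\delta-1/\delta$. This completes the proof.

One might expect the conclusion of \cite{KU} to be restored for all
covariant rules once the noise is strong enough. This is not so.

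\begin{theorem}\label{noise}
For every $0<p<1/2$ there are $R_p>0$ and $c>0$ such that, for all large
odd $N$, some covariant rule with $|F|=1$ satisfies
\begin{equation}
\Pr(R_t<R_p)\le2e^{-ct/(N\ln N)}+e^{-cN} \label{main}
\end{equation}
for every teacher, every initial state and all $t$. The rule may depend on
$p$. If $2\delta^2>1$, the comparison rule has this property.
\end{theorem}

The idea is to make a single coupling decide the answer more often. Set
aside an even number $n$ of sites, independent of $N$, as an
\emph{amplifier}. Let $u$ be the restriction of $E$ to these sites and
$h=\sum_ju_j$. The remaining sites form the core, and from now on $N$, $S$
and $y$ refer to the core alone.

With probability $\theta$ the rule makes a comparison move in the core,
using (\ref{query}) with $s_j=1$ on the amplifier. Then (\ref{step}) still
holds, provided that $y$ is replaced by $y+h$ in the definitions of $I$ and
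$A$. Otherwise the rule makes an amplifier move. It draws a site $j$ of the
amplifier, a sign $s$ and a mask $b\in\{-1,1\}^n$ from a fixed distribution
in which every $j$ occurs. It then asks the binary query with true answer
$s\sign(y+b^Tu)$ and takes $F=\{j\}$.

Since $p>0$, the amplifier moves at fixed $y$ form an irreducible chain.
Let $P_y$ be its transition matrix and $\nu_y$ its stationary distribution,
and define the gain $\Gamma$ by
\begin{equation}
D(y)=\nu_y(|y+h|=1),\qquad \Gamma=\sum_{y\ \rm odd}D(y).
\end{equation}
Note that $D(y)=0$ for $|y|>n+1$. The comparison rule is the case $n=0$,
$\theta=1$, and has $\Gamma=2$. We show first that $\delta^2\Gamma>1$
implies (\ref{main}) for a suitable $\theta$, and then that $\Gamma$ can be
made arbitrarily large. Constants may now depend on $p$ and on the
amplifier.

Let $\Omega$ be the set of odd $y$ with $|y|\le n+3$. Choose $\eta>0$ so
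small that $\beta=\delta\Gamma-\eta|\Omega|$ exceeds $1/\delta$. Let
$\varphi$ be a function on the odd integers with
\begin{equation}
\varphi(y+2)-2\varphi(y)+\varphi(y-2)=
\begin{cases}4(\delta D(y)-\eta),&y\in\Omega,\\ 0,&y\notin\Omega.\end{cases}
\end{equation}
Its slope changes by $2\beta$ across $\Omega$, so we may take the slopes on
the two sides to be $-\beta$ and $\beta$.

The fast motion of the amplifier is averaged by the perturbed test function
method \cite{Kus}. As $I-D(y)$ has mean zero under $\nu_y$, we can solve
\begin{equation}
(1-\theta)(P_y-1)\,\chi(y,\cdot)=-\theta\delta\,(I-D(y)).
\end{equation}
For $\theta\le1/2$ the solution can be chosen with $|\chi|\le C\theta$,
where $C$ is independent of $\theta$, and with $\chi=0$ for $|y|>n+1$. For
$n=0$ we have $I=D(y)$ and take $\chi=0$.

Put $V=S-\varphi(y)+\chi(y,u)$ and $Q=|S|+|y|$, and let $y\in\Omega$.
Amplifier moves contribute $-\theta\delta(I-D)$ to $\av{\Delta V}$. By
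(\ref{step}), core moves contribute
$\theta[\delta I-(\delta D-\eta)+O(Q/N)+O(\max|\chi|)]$. For $n>0$ we fix
$\theta$ so small that the last error is below $\eta/2$. Outside $\Omega$
we have $I=0$ and $A=\sign y$, and $\chi$ vanishes both before and after
the step. Thus
\begin{equation}
\frac{\av{\Delta V}}{\theta}\ge
\begin{cases}\eta/2-CQ/N,&y\in\Omega,\\
[(\beta\delta-1)S+(\beta-\delta)|y|]/N,&y\notin\Omega.\end{cases}
\label{driftV}
\end{equation}

To control negative overlaps, let $S_-=\max(-S,0)$ and
$\rho=(S_-^2+y^2+N)^{1/2}$. Since $Ay=|y|+O(1)$, a core move has
\begin{equation}
-S_-\av{\Delta S}+y\av{\Delta y}\le
-\frac{S_-^2+y^2-2\delta S_-|y|}{N}+C .
\end{equation}
The gradient of $\rho$ has Lipschitz constant $O(N^{-1/2})$. It follows
that
\begin{equation}
\av{\Delta\rho}\le-\theta(1-\delta)\rho/N+C/\sqrt N. \label{driftrho}
\end{equation}

Now put $\Psi=V-K\rho$ with a large constant $K$. Then $|\Delta\Psi|\le C$,
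$|\Psi|\le C(Q+\sqrt N)$ and $\Psi\le S$. As $\rho\ge(S_-+|y|)/2$, the
contribution from (\ref{driftrho}) outweighs the negative terms
proportional to $S_-$ and $|y|$ in (\ref{driftV}). The only other negative
term arises for $y\in\Omega$ and $S>0$, and there $S=\Psi+O(\sqrt N)$. So
for small enough constants $\epsilon,\kappa>0$,
\begin{equation}
\av{\Delta\Psi}\ge\kappa\frac QN-\frac C{\sqrt N}
\qquad\mbox{whenever }\Psi\le3\epsilon N. \label{driftPsi}
\end{equation}
Moreover $\av{(\Delta\Psi)^2}\ge c$ if $Q\le N/4$. Indeed, reversing a
wrong site with $s_i=1$ and reversing a right site with $s_i=-1$ then both
have probability at least $c$. They lead to the same $y$ and $u$, and to
values of $\Psi$ which differ by at least $4$.

These fluctuations start the growth. Let $x=\Psi/\sqrt N$. For constants
$\Lambda,M\ge1$ take a smooth function $\gamma$ with $|\gamma|\le\Lambda$,
equal to $\Lambda$ for $|x|\le M$ and to $-1/x$ for $|x|\ge M+1$. Define
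$f$ by $f'(x)=\exp\int_0^x\gamma$, so that $f'(x)$ is of order $1/(1+|x|)$.
For $\Psi\le3\epsilon N$, Taylor's formula and (\ref{driftPsi}) give
\begin{equation}
N\av{\Delta f}\ge f'(x)\left[\frac{\kappa Q}{\sqrt N}-C
+\frac{\gamma(x)}2\av{(\Delta\Psi)^2}-O(N^{-1/2})\right].
\end{equation}
For $|x|\le M$, either the first term exceeds $C+2$, or $Q\le N/4$. A
sufficiently large $\Lambda$, independent of $M$, therefore makes the
bracket at least $1$. For $|x|>M$ we use $Q/\sqrt N\ge|x|/C-1$, and choose
$M$ so large that the bracket is at least $c|x|$.

Hence $\av{\Delta f}\ge c/N$. As $|x|\le C\sqrt N$, the range of $f$ is
$O(\ln N)$. By optional stopping, $\Psi$ exceeds $3\epsilon N$ after a mean
time $O(N\ln N)$, from any state. Repeated use of Markov's inequality
bounds the probability of waiting longer than $t$ by $2e^{-ct/(N\ln N)}$.

In the band $\epsilon N\le\Psi\le3\epsilon N$ we have $Q\ge\epsilon N$, so
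the drift is at least $\kappa\epsilon/2$. Since the steps are bounded,
$e^{-c\Psi}$ is a supermartingale there for small $c$. An excursion which
enters the band from above thus crosses it with probability at most
$e^{-cN}$. Applying both estimates to the last $\min(t,N^3)$ steps before
time $t$, and using $S\ge\Psi$, we obtain (\ref{main}) with
$R_p=\epsilon/2$.

It remains to build the amplifier. We use the fact that a diffusing system
accumulates where it moves slowly \cite{Lan}. Given any amplifier, possibly
the empty one, add three groups of new sites, of even sizes $k_0$, $k$ and
$k$. Let $v$ be the restriction of $E$ to the new sites, let
$U_0,U_1,U_2$ be its sums over the three groups, and put
$Y=y+U_0+U_1+U_2$. The symbols $n,u,h,\nu,D$ and $\Gamma$ continue to refer
to the old amplifier.

With probability $1-\zeta$ the new amplifier makes an old move, with mask
$+1$ on the new sites (for $n=0$ we simply take $\zeta=1$). The old sites
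then see $Y$ in place of $y$. With probability $\zeta$ it chooses a new
site uniformly and, with equal probability, asks one of the two binary
queries with true answers
\begin{equation}
\sign(Y-2U_1+h),\qquad -\sign(Y-2U_2+h).
\end{equation}

Let $\zeta\to0$ at fixed $y$, if $n>0$. Any limit of the stationary
distributions is invariant under the old moves, and so has the form
$\mu_y(v)\nu_Y(u)$. Divide the balance equation for $v$ by $\zeta$ and pass
to the limit. This shows that $\mu_y$ is stationary for the chain which
reverses a uniformly chosen new site with probability $\omega/2$, where
\begin{equation}
\omega(Y,U_1,U_2)=1+\frac\delta2
\av{\sign(Y-2U_1+h)-\sign(Y-2U_2+h)}_{\nu_Y}\ge1-\delta .
\end{equation}
For $n=0$ the same is true without a limit. Since $\omega$ does not depend
on which site is chosen, $\mu_y\propto1/\omega$. Only finitely many $y$
contribute to the new gain, which therefore tends to
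\begin{equation}
\sum_{y\ \rm odd}\frac{\av{D(Y)/\omega}_0}{\av{1/\omega}_0}, \label{gain}
\end{equation}
where $\av{\ldots}_0$ is the uniform average over $v$.

We have $\omega=1$ unless $|Y|\le2k+n$, and the largest probability of any
value of $U_0$ vanishes as $k_0\to\infty$. So in this limit the
denominators in (\ref{gain}) tend to $1$, uniformly in $y$. Changing the
summation variable from $y$ to $Y$, we see that (\ref{gain}) tends to
$\sum_YD(Y)\av{1/\omega(Y,U_1,U_2)}_0$, with $Y$ held fixed in the average.

Finally let $k\to\infty$. For $|Y|\le n+1$ we then have
$\omega=1+\frac\delta2(\sign U_2-\sign U_1)$ with probability tending to
one. The gain tends to
\begin{equation}
\Gamma\left(\frac12+\frac1{4(1-\delta)}+\frac1{4(1+\delta)}\right)
=\Gamma\left(1+\frac{\delta^2}{2(1-\delta^2)}\right).
\end{equation}
Choosing first $k$, then $k_0$ and then $\zeta$, we obtain a finite
amplifier with gain at least $(1+\delta^2/2)\Gamma$. Finitely many
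repetitions, starting from $\Gamma=2$, give $\delta^2\Gamma>1$. This proves
Theorem~\ref{noise}.

Noise does limit what a covariant rule can achieve, for the reason familiar
from testing with finite memory \cite{HC}. A step with $i\in F$ replaces
$E_i$ by $-\sigma E_i$, whose mean is at most $\delta$. So from a random
start the mean overlap never exceeds $1-2p$, even with real-valued queries.
For weak noise the comparison rule has $1-R^{\rm s}=6p+O(p^2)$, which is
asymptotically within a factor of three of this bound. For strong noise our
$R_p$ is very small, and we have not determined the best possible value.
All our rules choose their inputs, and the results say nothing about
learning from random examples.

\end{document}
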